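# Listing the Causal Graph Justifications of Finite, Completely Labelled Positive Programs with Polynomial Delay and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Fandinno and Fink proved that the causal justifications of an atom in a positive, completely labelled logic program are the graphs of its non-redundant proofs. We make this correspondence effective. First, we replace non-redundancy, which compares a proof with all other proofs, by a local condition on its graph. We then show that, for finite propositional programs of this kind, the justifications of an atom can be listed without repetition, each with a non-redundant proof, with polynomial delay and in polynomial space. Recursion and body size are unrestricted. The same holds within any given stable model of a finite, completely labelled normal program. The labelling hypothesis cannot be dropped: unless $\mathsf P=\mathsf{NP}$, no output-polynomial algorithm exists if unlabelled rules are allowed, or if labels may be used twice.

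## 1 Introduction

A user who asks why an atom follows from a logic program usually wants to know which rules were applied and how they fed into each other. The causal semantics of Cabalar, Fandinno and Fink (2014a) answers with a set of graphs over rule labels, which we call the *causes* of the atom. Their central result concerns positive programs in which every rule has its own label. It says that the causes, although defined algebraically, are exactly the graphs of non-redundant proofs.

That result leaves open how the causes can be obtained. There may be exponentially many (Cabalar et al. 2014b), so the natural aim is to produce them one after another with little work in between. Neither side of the correspondence provides this directly. The algebraic side computes whole values for all atoms. The syntactic side requires discarding redundant proofs, which may be almost all proofs.

**Example 1.** Two sensors $a$ and $b$ report a fire. Each of $k$ doors closes when a fire is reported, and the building is safe when all doors are closed. Let $P_1$ be the program

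$$
\begin{array}{ll}
a:\ \mathit{fire} \qquad b:\ \mathit{fire} \qquad & r_i:\ \mathit{closed}_i\leftarrow \mathit{fire}\quad(1\le i\le k)\\
& s:\ \mathit{safe}\leftarrow \mathit{closed}_1,\dots,\mathit{closed}_k .
\end{array}
$$

Each door may have reacted to either sensor, and *safe* has $2^k$ causes. The case $k=2$ appears, with other names, in Cabalar and Fandinno (2016). Now let $P_2$ be obtained by adding $\mathit{closed}_{i-1}$ to the body of $r_i$ for $i>1$. Then *safe* has at least $2^k$ proofs but only two causes. ∎

The minimal *subprograms* that derive an atom can be listed with polynomial delay (Peñaloza and Sertkaya 2010; Kurita and Mann 2025). In $P_1$ there are only two, so they account for two of the $2^k$ causes. The other causes derive the same atom in different ways in different places. Program $P_2$ shows that such choices are not independent, and with recursion there is no fixed order of the atoms in which to make them.

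Our contributions are the following.

- For positive, completely labelled programs, we characterise causes by a local condition that mentions no other proof (Section 3).
- Our main result is that, when such a program is finite, all causes of an atom can be listed with polynomial delay and in polynomial space (Section 4). We know of no earlier algorithm for this task that is polynomial even in the combined size of input and output.
- We transfer the result to a given stable model. We also show that, unless $\mathsf P=\mathsf{NP}$, it fails if either half of the hypothesis "completely labelled" is removed (Section 5).

Proofs are in the appendix.

## 2 Causal values and proofs

We recall what we need from Cabalar et al. (2014a). A *causal graph* is a reflexive and transitive directed graph whose vertices are labels. The product $G*G'$ is the transitive closure of $G\cup G'$. The application $G\cdot G'$ also adds, before closing, all edges from vertices of $G$ to vertices of $G'$.

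A *causal value* is a set of causal graphs closed under taking supergraphs. A graph stands for the value formed by its supergraphs, a label for its one-vertex graph, and $1$ for the empty graph. On values, $+$ is union and $*$ is intersection, while $U\cdot U'$ consists of the supergraphs of the graphs $G\cdot G'$ with $G\in U$ and $G'\in U'$. Both $*$ and $\cdot$ distribute over $+$.

All programs are propositional. A positive program $P$ is a set of rules $t: q\leftarrow q_1,\dots,q_n$, where $t$ is a label, or $1$ if the rule is unlabelled. A *model* is a map $I$ from atoms to values with

$$(I(q_1)*\dots*I(q_n))\cdot t\ \subseteq\ I(q)$$

for each rule. There is a least model, and in it $I(q)$ is the sum of these left-hand sides over the rules with head $q$. From now on $I$ denotes the least model. A *cause* of $p$ is a subgraph-minimal element of $I(p)$. (The original paper orders graphs by reverse inclusion and calls these elements maximal.)

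A program is *completely labelled* if every rule has a label and no label is repeated. We then identify rules with labels. A *proof* of $q$ consists of a rule with head $q$ and a proof of each of its body atoms. Its *graph* has the rules used as vertices. It is the reflexive and transitive closure of the edges that go from the last rule of each subproof to the rule using that subproof. A proof is *redundant* if another proof of the same atom has a strictly smaller graph. The result we strengthen is the following.

**Correspondence theorem** (Cabalar et al. 2014a, Theorem 3). *In a positive, completely labelled program, the causes of an atom are exactly the graphs of its non-redundant proofs.*

## 3 Causes as lean orders

Fix a positive, completely labelled program $P$ and an atom $p$. We write $h(r)$ for the head of a rule and $B(r)$ for the set of its body atoms. For a set $X$ of rules, $h(X)$ and $B(X)$ collect all heads and all body atoms. It is convenient to add a rule $g:\mathit{goal}\leftarrow p$, where $g$ and $\mathit{goal}$ are new.

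An *order* is a finite partial order $\preceq$ on a set of rules, regarded as a causal graph. We write $D(w)$ for the set of elements strictly below $w$, with the order as a subscript when needed. The symbols ${\downarrow}$ and ${\uparrow}$ denote downward and upward closure. A pair $(v,w)$ is a *cover* if $v$ is maximal in $D(w)$. Then $v$ is a *lower cover* of $w$, and $w$ is an *upper cover* of $v$.

**Definition 1.** Two distinct rules with the same head are *rivals*. In an order:

- $w$ is *supported* if $B(w)\subseteq h(D(w))$;
- $v$ is an *anchor* of $w$ if $v\in D(w)$, $h(v)\in B(w)$, and $v$ has no rival in $D(w)$.

An order is *supported* if all its elements are, and *lean* if every lower cover of an element is an anchor of it. A *solution* is a supported, lean order with greatest element $g$. It is *coherent* if it contains no two rivals. ∎

Rivals in a solution are incomparable. Indeed, if $v'\prec v$ were rivals, then $v\ne g$, and $v$ would not be an anchor of its upper covers.

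**Theorem 1.** *Let $P$ be positive and completely labelled, possibly infinite. The map $G\mapsto G\cdot g$ is a bijection from the causes of $p$ to the solutions.*

**Example 1 (continued).** In a solution for *safe* in $P_1$, each $r_i$ has exactly one of $a,b$ below it, and all $2^k$ choices are lean. In $P_2$, support forces $r_1\prec\dots\prec r_k$. If $a\prec r_1$, then $b$ cannot be an anchor of any $r_i$, so it does not occur. This leaves two causes. ∎

## 4 Listing alternative causes

An algorithm has *polynomial delay* if the time before its first output, between consecutive outputs, and after its last output is polynomial in the input size (Johnson et al. 1988). We represent proofs with shared subproofs, since their trees can be exponentially large.

**Theorem 2 (Main theorem).** *There is an algorithm that, given a finite, positive, completely labelled program $P$ and an atom $p$, outputs every cause of $p$ exactly once, together with a non-redundant proof having that graph. It has polynomial delay and uses polynomial space.*

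Coherent solutions correspond to minimal subprograms and can be listed by the known method. To reach the others, we cover the set of solutions by overlapping families. Each family is easy to traverse and is attached to a simpler solution.

A *choice procedure* for a finite set is a polynomial-time procedure that, at some steps, picks an item from a non-empty list it has computed. Every run must yield a member of the set. Every member must come from exactly one run, which must be computable from the member in polynomial time. Ordering the runs lexicographically, we can then find the first member, and the predecessor and successor of any member, in polynomial time.

**Proposition 1.** *Let $P$ be finite, positive and completely labelled, and let $p$ be derivable. There is a collection of non-empty sets of solutions, called families and indexed by descriptions of polynomial size, with the following properties.*

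- **(F1)** *Each family has a choice procedure, uniformly in its description. One family, $\Phi_0$, consists of the coherent solutions. Every other family has an* entry, *a solution computable from its description in polynomial time.*
- **(F2)** *From a solution $T$ we can compute in polynomial time the descriptions of all families containing $T$, and a set of solutions that includes the first member of every family with entry $T$.*
- **(F3)** *There is a polynomial-time map $\mu$ from solutions to $\mathbb N^3$, ordered lexicographically, such that every incoherent solution $T$ belongs to a family whose entry $S$ satisfies $\mu(S)<\mu(T)$.*

There are two kinds of families besides $\Phi_0$. In a *rewiring family* the rules stay fixed and some covers vary. In a *replacement family* all members contain two rivals $f$ and $e$, the derivation of $f$ varies, and the entry uses $e$ in place of $f$.

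The difficulty lies in (F3). Replacing $f$ by $e$ brings the derivation of $e$ below other rules and may destroy their anchors. It also removes the derivation of $f$, on which other rules may rely. We show that an innermost pair of suitable rivals can always be prepared by rewiring and then eliminated by replacement.

**Example 1 (continued).** Take $P_1$ with $k=2$ and the solution $(a\cdot r_1*b\cdot r_2)\cdot s\cdot g$. It belongs to a replacement family with $f=b$ and $e=a$. The entry is the coherent solution $a\cdot(r_1*r_2)\cdot s\cdot g$. ∎

Proposition 1 lets us arrange all solutions in a tree whose edges are computable in both directions. Theorem 2 then follows by reverse search (Avis and Fukuda 1996).

## 5 Default negation and other labellings

A causal stable model of a normal program is an interpretation that is the least model of its own reduct. Each ordinary stable model $M$ determines a unique causal stable model whose non-empty values are those of the atoms in $M$. It is the least model of the labelled Gelfond–Lifschitz reduct $P^M$ (Cabalar et al. 2014a, Theorem 6). Taking the reduct preserves complete labelling, so Theorem 2 applies.

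**Corollary 1.** *Given a finite, completely labelled normal program, a stable model and an atom, the causes of the atom in the corresponding causal stable model can be listed with polynomial delay and in polynomial space.*

The semantics also allows labels to be omitted or shared. Either freedom changes the complexity of listing.

**Theorem 3.** *Unless $\mathsf P=\mathsf{NP}$, the causes of an atom cannot be listed in time polynomial in the combined size of input and output for either of the following classes of finite, positive, non-recursive programs:*

1. *programs with no repeated label, in which rules may be unlabelled;*
2. *programs in which every rule is labelled, every label occurs at most twice, and every body has at most one atom.*

## 6 Related work

The closest work on this semantics is by Cabalar et al. (2014b), who classify decision problems about sufficient and necessary causes. In particular, a cause in a positive program can be recognised in polynomial time. Theorem 1 is a structural counterpart of that fact. Its proof deletes one cover at a time, as is done for minimal deorderings of plans (Bäckström 1998).

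Later work extended the semantics to causal literals (Fandinno 2016), disjunction (Cabalar and Fandinno 2016) and enablers (Cabalar and Fandinno 2017). The second of these modifies the semantics in a way that discards the mixed causes of Example 1. Support graphs (Cabalar and Muñiz 2023) likewise use one rule per atom. Theorem 2 concerns the original semantics, with all its causes.

The closest algorithms list minimal sets of Horn axioms (Peñaloza and Sertkaya 2010) and hyperpaths in B-hypergraphs (Kurita and Mann 2025), both with polynomial delay. In our terms they list $\Phi_0$. Lemma A.4 is a version of their result, included because we need it as a choice procedure. The new part of Theorem 2 is the treatment of incoherent solutions in Appendix A.3. Why-provenance and minimal supports for Datalog (Calautti et al. 2024; Thapa and Staab 2026) record sets of input facts, without the order of rule applications.

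Besides reverse search, we use the alternating output technique of Uno (2003). The reductions for Theorem 3 adapt familiar ones. The first follows hardness proofs for generating prime implicants of monotone formulas (Gurvich and Khachiyan 1999). The second uses paths with forbidden pairs (Gabow et al. 1976).

## 7 Conclusions

For finite, positive, completely labelled programs, the correspondence between causes and non-redundant proofs can be computed with polynomial work per cause and without storing earlier answers. Unless $\mathsf P=\mathsf{NP}$, this is no longer possible when labels may be omitted or shared.

We have not tried to optimise the degree of the delay, and a practical implementation would need to do so. It also remains open whether the result extends to programs with a bounded number of rules that are unlabelled or share a label.

## Appendix A. Proofs

Until Section A.5, $P$ is positive and completely labelled. From Section A.2 on it is also finite, and arbitrary choices are settled by a fixed numbering of rules and atoms.

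### A.1 Causes as lean orders

**Lemma A.1.** *A causal graph belongs to $I(q)$ iff it includes a supported order on rules of $P$ that contains a rule with head $q$.*

*Proof.* Let $J(q)$ be the set of graphs with this property.

Let $T$ be a supported order. We show by induction along $T$ that the order induced on ${\downarrow}w$ belongs to $I(h(w))$. For each $q\in B(w)$ choose $v_q\prec w$ with head $q$. Since $I$ is a model, the induction hypothesis gives $(\prod_q{\downarrow}v_q)\cdot w\in I(h(w))$. This graph is included in ${\downarrow}w$. Hence $J(q)\subseteq I(q)$ for all $q$.

It remains to show that $J$ is a model. Let $r$ have body $q_1,\dots,q_n$, and let $G\supseteq G'\cdot r$ with $G'\in\bigcap_iJ(q_i)$. Take witnesses $T_1,\dots,T_n\subseteq G'$. List the rules of $T_1$ along a linear extension, then the unlisted rules of $T_2$ along a linear extension, and so on. Finally list $r$ if it has not yet appeared. The edges of $G$ between listed rules that agree with this list form an order.

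This order is supported. A rule $w$ first listed with $T_i$ comes after all of $D_{T_i}(w)$. If $r$ is added at the end, it lies above every other listed rule. Thus $G\in J(h(r))$. ∎

*Proof of Theorem 1.* By Lemma A.1, the causes of $p$ are the subgraph-minimal supported orders containing a rule with head $p$.

Let $G$ be such an order. Then $G\cdot g$ is supported. Let $(v,w)$ be one of its covers.

- If $w=g$, deleting $v$ from $G$ leaves a supported order. By minimality, $v$ is the only rule of $G$ with head $p$.
- If $w\neq g$, deleting the single pair $(v,w)$ leaves an order in which only $D(w)$ has changed, by losing $v$. By minimality, $w$ is no longer supported.

In both cases $v$ is an anchor of $w$. So $G\cdot g$ is a solution.

Conversely, let $T=G\cdot g$ be a solution. Then $G$ is supported and contains a rule with head $p$. Let $G'\subseteq G$ be an order with the same two properties, and put $T'=G'\cdot g$. Suppose that $w$ belongs to $T'$ and $(v,w)$ is a cover of $T$. Some element of $D_{T'}(w)\subseteq D_T(w)$ has head $h(v)$, and it can only be $v$. Descending from $g$, we see that $T'$ contains every cover of $T$. Hence $G'=G$. ∎

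### A.2 Three choice procedures

Let $A$ be an order and $N$ a set of atoms. A *selection for $N$ in $A$* is a set $X\subseteq A$ such that $h(X)\subseteq N\subseteq h({\downarrow}X)$ and

$$h(v)\notin h({\downarrow}v')\quad\text{for all distinct }v,v'\in X.\tag{1}$$

**Lemma A.2.** *If $N\subseteq h(A)$, then selections for $N$ in $A$ exist and have a choice procedure.*

*Proof.* Let $a_1,\dots,a_n$ be a linear extension of $A$. Decide the membership of $a_n,\dots,a_1$ in turn, offering only decisions that can be completed to a selection. It suffices to test this in polynomial time.

Let $X\subseteq\{a_{i+1},\dots,a_n\}$ be the part chosen so far, and consider the down-set

$$A'=\{a_j: j\le i,\ h({\downarrow}a_j)\cap h(X)=\emptyset\}.$$

We claim that $X$ can be completed iff it satisfies (1) and $h(X)\subseteq N\subseteq h({\downarrow}X\cup A')$. These conditions are clearly necessary. If they hold, take a minimal down-set $Y\subseteq A'$ with $N\setminus h({\downarrow}X)\subseteq h(Y)$. By minimality, every maximal element of $Y$ has its head in $N\setminus h({\downarrow}X)$ and has no rival in $Y$. So $X\cup\max Y$ is a selection. The case $i=n$ gives existence. ∎

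**Definition A.1.** A *frame* $(G,O,A)$ consists of a lean order $G$, an up-set $O$ and a down-set $A$ disjoint from $O$, such that:

- every element outside $O$ is supported;
- no cover of $G$ lies in $A\times O$;
- comparable elements of $A$ are not rivals.

A *completion* is a supported, lean order on the same rules whose covers are those of $G$ together with some *added* covers from $A\times O$.

For $w\in O$, let $A_w$ be the set of $c\in A$ such that ${\downarrow}c$ contains no rival of a lower cover, in $G$, of any $w'\succeq w$. The frame is *feasible* if $B(w)\subseteq h(D_G(w)\cup A_w)$ for every $w\in O$. ∎

Each $A_w$ is a down-set, and $A_v\subseteq A_w$ when $v\preceq w$. Adding pairs from $A\times O$ to $G$ and closing transitively gives an order whose new pairs all lie in $A\times O$.

**Lemma A.3.** *A frame has a completion iff it is feasible, and then its completions have a choice procedure. If, moreover, $E$ is a down-set included in every $A_w$, we can compute in polynomial time a completion that* prefers $E$: *every added cover $(v,w)$ with $h(v)\in h(E)$ has $v\in E$.*

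*Proof.* Suppose the frame is feasible. Process $O$ upwards along a linear extension. At $w$, let $D'(w)$ be the union of the current sets ${\downarrow}v$ over the lower covers $v$ of $w$ in $G$. Put $N_w=B(w)\setminus h(D'(w))$. Feasibility gives $N_w\subseteq h(A_w)$. Choose a selection $X_w$ for $N_w$ in $A_w$ and set

$$D(w)=D'(w)\cup{\downarrow}X_w.\tag{2}$$

Then $w$ is supported, and by induction

$$D(w)\subseteq D_G(w)\cup A_w.\tag{3}$$

A lower cover $v$ of $w$ in $G$ is not in $A$. Neither is any element above it, so $(v,w)$ remains a cover. By (3), $v$ remains an anchor. An element of $X_w$ has its head outside $h(D'(w))$, satisfies (1), and has no rival below itself. So it is both a lower cover and an anchor of $w$. By (2), $w$ has no other lower covers. Thus every run yields a completion.

Conversely, let $T$ be a completion of any frame, and let $X_w$ be the set of added lower covers of $w$. Then (2) holds in $T$. Since $T$ is lean, $X_w\subseteq A_w$. This gives (3), and hence feasibility. An element of $X_w$ is an anchor of $w$ that lies neither in $D'(w)$ nor below another element of $X_w$. As $w$ is supported, $X_w$ is a selection for $N_w$. So $T$ comes from exactly one run, which can be read off its covers.

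To prefer $E$, take at each $w$ a selection $X'$ for $N_w\setminus h(E)$ in $A_w$, and then a selection $X''$ for $N_w\setminus h({\downarrow}X')$ in $E$. The heads of $X'$ avoid $h({\downarrow}X'')$, and those of $X''$ avoid $h({\downarrow}X')$. So $X'\cup X''$ is a selection for $N_w$ with the required property. ∎

Call $(z,z')$ a *dependency* if $h(z)\in B(z')$. Let $f$ be a rule, $Q$ a set of rules and $Y$ a set of atoms, with $\{h(f)\}$, $h(Q)$ and $Y$ pairwise disjoint. A *derivation of $f$ from $(Q,Y)$* is a set $W\subseteq Q$ without rivals such that:

- $B(W\cup\{f\})\subseteq h(W)\cup Y$;
- the dependencies on $W\cup\{f\}$ are acyclic;
- every element of $W$ has a dependency path to $f$.

**Lemma A.4.** *The existence of a derivation is decidable in polynomial time. If derivations exist, they have a choice procedure.*

*Proof.* Start with $W_0=\emptyset$. While $B(W_0\cup\{f\})$ has an atom outside $h(W_0)\cup Y$, take the first such atom and add a rule of $Q$ with that head. Offer only rules for which the enlarged set is included in a derivation. If the procedure stops with $W_0$ included in a derivation $W$, then following dependency paths backwards from $f$ shows $W_0=W$. So runs and derivations correspond bijectively.

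For the test, note that at every stage each rule of $W_0$ has a dependency path to $f$ within $W_0\cup\{f\}$. Such a set, if free of rivals, is included in a derivation iff $B(f)$ follows from $Y$ by forward chaining with the rules

$$W_0\cup\{r\in Q:h(r)\notin h(W_0)\}.$$

Necessity is clear. For sufficiency, record the first rule that derives each atom, and keep the recorded rules with a dependency path to $f$. They form a derivation. It includes $W_0$, by induction along the paths to $f$, because each rule of $W_0$ is the only available rule with its head. ∎

In a coherent solution, support makes every dependency a pair of the order, and leanness makes every cover a dependency. Conversely, the dependencies of a derivation of $g$ from $(P,\emptyset)$ generate a coherent solution. So Lemma A.4 gives a choice procedure for $\Phi_0$, which is non-empty when $p$ is derivable.

### A.3 Families of solutions

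#### Rewiring families

Let $T$ be a solution and $x\in T$. Put

$$O={\uparrow}x,\qquad L=T\setminus O,\qquad A=L\setminus\max L,$$

and let $G$ be the order on the rules of $T$ generated by the covers of $T$ outside $A\times O$. The covers of $G$ are exactly these, and they remain anchors. The down-set $L$ keeps its order. Hence $(G,O,A)$ is a frame and $T$ is one of its completions.

Let $E\subseteq A_x$ be of the form $D(e)$ or ${\downarrow}e$ with $e\in L$. The *rewiring family* with description $(G,O,A,E)$ consists of all completions of the frame. Its entry is the completion preferring $E$ given by Lemma A.3. That lemma applies because $A_x\subseteq A_w$ for all $w\in O$.

**Lemma A.5.** *Every member of a rewiring family is a solution, and yields the same description from the same $x$ and $E$.*

*Proof.* Each element of $\max L$ is a lower cover of an element of $O$, and these covers belong to $G$. So $g$ is greatest in $G$ and in every completion. A completion has the same set ${\uparrow}x$, the same order on $L$, and the same covers outside $A\times O$. ∎

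#### Replacement families

Let $T$ be a solution and let $f\in T$ have exactly one upper cover $x$. Put $O={\uparrow}x$ and define:

- $C={\downarrow}\{v\notin O\cup\{f\}: v\text{ is an anchor of some }w\in O\}$;
- $W=T\setminus(O\cup\{f\}\cup C)$;
- $K$, the set of elements of $C$ that are lower covers of elements of $O$;
- $H$, the least superset of $H_0=O\cup\{f\}\cup\max C$ that contains every $v\in K$ for which ${\downarrow}v$ contains a rival of an element of $H$;
- $A=\{c\in C:{\downarrow}c\text{ contains no rival of an element of }H\}$;
- $Q=\{r\in P\setminus C:h(r)\notin h(A\cup H)\}$;
- $G$, the order on $O\cup C$ generated by the covers of $T$ that lie within $O\cup C$ and outside $A\times O$.

Informally, $C$ is the part that will stay fixed and $W$ is the part that will vary. The rules in $H$ must remain anchors, and $A$ is the part of $C$ that can be used freely without harming them.

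Since $O\cup\{f\}$ is an up-set, it is disjoint from $C$. By the definition of $H$, we have $K\subseteq A\cup H$. We record three more facts.

**(a)** *Every chain of covers from $W$ to $O$ passes through $f$. In particular, $W\subseteq D(f)$.* Such a chain cannot enter the down-set $C$. It cannot step from $W$ directly into $O$, because lower covers are anchors.

**(b)** *No element of ${\downarrow}f$ has a rival in $H$. In particular, $D(f)\subseteq W\cup A$.* The rule $g$ has no rivals. Every other element of $H$ is an anchor of some $w\in O$, and ${\downarrow}f\subseteq D(w)$.

**(c)** *For $w\in O$, we have $D_T(w)\subseteq D_G(w)\cup\{f\}\cup W\cup A$.* Consider a chain of covers ending at $w$. If it passes through $f$, use (b). Otherwise it lies in $O\cup C$ by (a). It then either lies in $G$, or uses a cover in $A\times O$ and so starts in $A$.

Call $(T,f,e)$ *admissible* if $f$ is as above, $e\in T$ is a rival of $f$, $D(e)\subseteq A$, and no element of $W$ has a rival in $W\cup A$.

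In that case $e$ is incomparable with $f$, so $e\in C$. Also $e\notin A$ because $f\in H$, and $e\notin H$ by (b). Furthermore,

$$B(w)\subseteq h(D_G(w)\cup\{f\}\cup A)\qquad(w\in O).\tag{4}$$

Otherwise, by (c), some atom of $B(w)$ would be supplied only from $W$. As $W$ has no two rivals, the supplier would be an anchor of $w$, and would belong to $C$.

For a derivation $W'$ of $f$ from $(Q,h(A))$, let $G[W']$ be generated by $G$, the pair $(f,x)$, and the dependencies on $W'\cup\{f\}$. Let $G_e$ be generated by $G$ and $(e,x)$. Put

$$F[W']=(G[W'],\ O\cup\{f\}\cup W',\ A),\qquad F_e=(G_e,\ O,\ A).$$

The *replacement family* with description $(G,O,A,Q,f,e)$ consists of the completions of all the $F[W']$. Its entry is the first completion of $F_e$.

**Lemma A.6.** *Let $(T,f,e)$ be admissible.*

1. *Each $F[W']$ and $F_e$ is a feasible frame.*
2. *The family contains $T$ and has a choice procedure.*
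3. *Its members and its entry are solutions. The entry has fewer rules than $T$.*
4. *For each member $T'$, the triple $(T',f,e)$ is admissible and yields the same description. The description can also be computed in polynomial time from the entry and $x,f,e$.*

*Proof.* (1) In all these orders $C$ is a down-set, ordered as in $T$. So its elements are supported, its covers are anchors, and its comparable elements are not rivals. A lower cover in $G$ of an element of $O$ belongs to $O\cup(K\setminus A)\subseteq H\setminus A$.

The set $W'$ is disjoint from $O\cup\{f\}\cup C$. The covers of $G[W']$ are those of $G$, the pair $(f,x)$, and some dependencies. Below $w\in O$ lie $D_G(w)\cup\{f\}\subseteq D_T(w)$ and $W'$, and the heads of $W'$ avoid $h(H)$. So the lower covers of $w$ remain anchors. The set $W'\cup\{f\}$ has no two rivals, so $G[W']$ is lean and $F[W']$ is a frame.

All lower covers of elements of $O\cup\{f\}\cup W'$ lie in $H\cup W'$, and have no rivals in $A$. Thus $A_w=A$ throughout. Feasibility follows from (4) and the definition of a derivation.

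In $G_e$, the elements below $w\in O$ are those of $D_G(w)\cup{\downarrow}e$, and ${\downarrow}e\subseteq A\cup\{e\}$. The lower covers of $w$ in $G$ lie outside ${\downarrow}e$, so they remain covers. They have no rivals in $A$, and by (b) their heads differ from $h(f)=h(e)$. So they remain anchors.

No element of $D_G(x)\cup A$ has head $h(f)$, since $f$ is an anchor of $x$ in $T$ and belongs to $H$. Hence $e$ is a lower cover and an anchor of $x$. So $F_e$ is a frame, and again $A_w=A$ throughout. Feasibility follows from (4).

(2) By (b) and admissibility, $W\subseteq Q$ and $W$ has no two rivals. For $z\in W\cup\{f\}$ we have $D_T(z)\subseteq W\cup A$, so $B(z)\subseteq h(W)\cup h(A)$. An element of $W$ has no rival in $W\cup A$, so every dependency on $W\cup\{f\}$ is a strict pair of $T$. Conversely, every cover of $T$ within this set is a dependency. With (a), this shows that $W$ is a derivation, whose dependencies generate the order of $T$ on $W\cup\{f\}$.

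Every cover of $T$ that is not a cover of $G[W]$ goes from $A$ to $O\cup\{f\}\cup W$. So $T$ is a completion of $F[W]$. For the choice procedure, apply Lemma A.4 and then Lemma A.3. A member determines $W'$ as its set of rules outside $O\cup\{f\}\cup C$.

(3) Let $m\in\max C$. In $T$, it is an anchor of some $w\in O$. In a member or in the entry, everything below $w$ belongs to

$$D_G(w)\cup\{f,e\}\cup Q\cup A.$$

This set contains no rival of $m$, because $D_G(w)\cup\{f\}\subseteq D_T(w)$, $h(e)=h(f)\ne h(m)$, and $m\in H$. Since $w$ is supported, $m$ is still an anchor of $w$. Hence all of $C$ lies below $g$, and $g$ is greatest. The entry has rule set $O\cup C$, which omits $f$.

(4) In a member $T'$, the only upper cover of $f$ is $x$, and ${\uparrow}x=O$. No $z\in W'$ is an anchor of any $w\in O$: if $h(z)\in B(w)$, then (4) gives a rival of $z$ in $D_G(w)$. By the proof of (3), every element of $\max C$ is such an anchor. So $T'$ yields the same $C$, with the same order, and the same $H_0$.

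Let $K'$ and $H'$ be computed in $T'$. Then $K'\setminus A=K\setminus A$. No element of $A$ has a rival of an element of $H$ in its down-set, so $H$ satisfies the closure condition for $K'$. This gives $H'\subseteq H$. Conversely, suppose $v\in K$ and ${\downarrow}v$ contains a rival of an element of $H'$. Then $v\notin A$, so $v\in K'$ and $v\in H'$. This gives $H\subseteq H'$.

Therefore $T'$ yields the same $A$, $Q$ and $G$. It is admissible because $D(e)$ is unchanged and $W'$ is a derivation from $(Q,h(A))$.

From the entry we recover $O={\uparrow}x$, and $C$ as its complement. Disregard the cover $(e,x)$, and let $K'$ be the set of remaining lower covers in $C$ of elements of $O$. Again $K'\setminus A=K\setminus A$. The same argument recovers $H$, and then $A$, $Q$ and $G$. ∎

#### Every incoherent solution can be simplified

For an element $f$ of a solution, let

$$R(f)=\{v:\text{every element strictly above }v\text{ is strictly above }f\}.$$

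Every element of $R(f)$ other than $g$ is a lower cover, hence an anchor, of an element strictly above $f$. Consequently,

$$\text{no element of }{\downarrow}f\text{ has a rival in }R(f).\tag{5}$$

A *swap* is a pair $(f,e)$ of rivals in the solution such that no element of $D(e)$ has a rival in $R(f)$. Every incoherent solution has a swap: take $e$ minimal among the elements that have a rival in it.

A swap is *ready* if $f$ has exactly one upper cover, and every lower cover $v$ of an element strictly above $f$ with $h(v)\in h(D(e))$ belongs to $D(e)$. Let $\nu(f,e)$ be $0$ if the swap is ready, and the number of upper covers of $f$ otherwise. Writing $|T|$ for the number of rules of $T$, define

$$\mu(T)=\min\{(|T|,\ |{\downarrow}f|,\ \nu(f,e)):(f,e)\text{ is a swap of }T\}.$$

For coherent $T$, put $\mu(T)=(|T|,0,0)$. Clearly $\mu$ is computable in polynomial time.

**Lemma A.7.** *Every incoherent solution $T$ belongs to a rewiring or replacement family whose entry $S$ satisfies $\mu(S)<\mu(T)$.*

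*Proof.* Let $(f,e)$ attain the minimum.

*Case 1: the swap is not ready.* Let $k=\nu(f,e)\ge1$ and let $x$ be an upper cover of $f$. Use the notation of rewiring families, and put $M=\max L$.

Everything strictly above an element of $O\cup M$ lies in $O$, so $O\cup M\subseteq R(f)$. In $G$, all lower covers of elements of $O$ lie in $O\cup M$. Both $f$ and $e$ belong to $L$, so $D(e)\subseteq A$. Since $(f,e)$ is a swap, it follows that $D(e)\subseteq A_x$.

If $k=1$, then $f\in M$, and we take $E=D(e)$. If $k\ge2$, then $f$ has an upper cover in $L$, so $f\in A$. By (5), no element of $O\cup M$ then has head $h(f)$. Hence $e\in A_x$, and we take $E={\downarrow}e$.

Let $S$ be the entry of this rewiring family. It has the same rules as $T$ and the same order on $L$, so ${\downarrow}f$ and $D(e)$ are unchanged. Also $R_S(f)\subseteq R_T(f)$. Indeed, if $v\prec c$ and $f\not\prec c$ in $T$, then $c\in L$, so both statements hold in $S$. Thus $(f,e)$ is a swap of $S$. We show that its value of $\nu$ has decreased.

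If $k\ge2$, then $h(f)\in h(E)$ but $f\notin E$. As $S$ prefers $E$, the rule $f$ has no upper cover in $O$. Its $k-1$ upper covers in $L$ are unchanged, so $\nu\le k-1$ in $S$.

If $k=1$, then $x$ is still the only upper cover of $f$. Let $v$ be a lower cover in $S$ of an element of $O$, with $h(v)\in h(D(e))$. The elements of $O\cup M$ neither belong to $D(e)$ nor have rivals in it. So this cover is an added one, and $v\in E=D(e)$. The swap is therefore ready in $S$.

*Case 2: the swap is ready.* By Lemma A.6, it suffices to show that $(T,f,e)$ is admissible. Put

$$
\begin{aligned}
Z&=\{z\prec f:\text{every element above }z\text{ is comparable with }f\},\\
A^\circ&=\{c:\text{no element of }{\downarrow}c\text{ has a rival in }R(f)\}.
\end{aligned}
$$

The set $A^\circ$ is a down-set. It includes $D(f)$ by (5), and $D(e)$ by the definition of a swap. We also have

$$\text{if every element strictly above }v\text{ is comparable with }f,\text{ then }v\in R(f)\cup Z.\tag{6}$$

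Indeed, either all those elements are strictly above $f$, or $v\prec f$.

The minimality of $|{\downarrow}f|$ gives the key property:

$$\text{no element of }Z\text{ has a rival in }A^\circ.\tag{7}$$

Suppose otherwise. Take $c$ minimal among the elements of $A^\circ$ with a rival in $Z$, and let $z\in Z$ be such a rival. By (6), $R(z)\subseteq R(f)\cup Z$. An element of $D(c)$ has no rival in $R(f)$ because $c\in A^\circ$, and none in $Z$ by the choice of $c$. So $(z,c)$ is a swap with $|{\downarrow}z|<|{\downarrow}f|$, a contradiction.

Now use the notation of replacement families. By (a), all elements outside the down-set $C$ are comparable with $f$. Hence $W\subseteq Z$, and (6) gives $H_0\subseteq R(f)\cup Z$.

An element of $R(f)$ outside $O\cup\{f\}$ has everything strictly above it in $O$. It is therefore an anchor of an element of $O$ and is maximal in $C$. Thus $R(f)\subseteq H_0$, and so $A\subseteq A^\circ$. We now have $W\subseteq Z$ and $W\cup A\subseteq A^\circ$. By (7), no element of $W$ has a rival in $W\cup A$.

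It remains to prove $D(e)\subseteq A$. Since $e\in C$, this means that no element of $D(e)$ has a rival in $H$. We follow the construction of $H$, one element at a time. The claim holds for $H_0\subseteq R(f)\cup Z$, by $D(e)\subseteq A^\circ$ and (7). Suppose $v\in K$ is added because ${\downarrow}v$ contains a rival of an element already present. By the induction hypothesis, $v\notin D(e)$. Readiness then gives $h(v)\notin h(D(e))$, so the claim is preserved. ∎

*Proof of Proposition 1.* Take $\Phi_0$ together with all rewiring and replacement families arising from solutions. Different descriptions count as different families. Property (F1) follows from Lemmas A.3–A.6, and (F3) is Lemma A.7.

For (F2), membership in $\Phi_0$ is immediate to test. By Lemmas A.5 and A.6, the other families containing $T$ are exactly those arising from $T$ itself. They are obtained by trying polynomially many parameters.

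The entry of a rewiring family is one of its members, so the rewiring families with entry $T$ have already been found. For replacement families with entry $T$, try all $x,e\in T$ and $f\in P$. Run the reconstruction of Lemma A.6(4) and compute the first member. Abandon an attempt if it fails or exceeds the polynomial time bound that holds for genuine entries. Keep the results that are solutions, which Definition 1 lets us test in polynomial time. ∎

### A.4 Listing alternative causes

*Proof of Theorem 2.* If $p$ is not derivable, it has no causes. Otherwise, apply Proposition 1.

Rank the families as follows. The family $\Phi_0$ comes first. The others are ordered by the value of $\mu$ at their entries, with ties broken by their descriptions. The *home* of a solution is the least family containing it. It exists by (F1) and (F3), and is computable in polynomial time by (F1) and (F2).

The *root* is the first member of $\Phi_0$. The *parent* of any other solution is its predecessor in its home, or the entry of its home if it has no predecessor.

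Passing to the parent decreases the pair (rank of the home, position in the home) lexicographically:

- A predecessor belongs to the same family. So either its home is lower, or it has the same home and an earlier position.
- The entry $S$ of a family $\Phi$ lies in $\Phi_0$ or, by (F3), in a family whose entry has value below $\mu(S)$. Either family ranks below $\Phi$.

Hence the parent relation is a tree on all solutions.

A child of $T$ is either the successor of $T$ in a family containing $T$, or the first member of a family with entry $T$. By (F2), we can compute polynomially many candidates that include all children. We keep those whose parent is $T$, remove duplicates and sort them. So the parent, first child and next sibling of a node are computable in polynomial time.

A depth-first traversal therefore needs to store only the current node, the direction of travel and the parity of the depth. Output nodes of even depth on entering their subtrees, and nodes of odd depth on leaving them. Of any two consecutive events of entering or leaving, one produces an output. This gives polynomial delay and polynomial space.

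By Theorem 1, deleting $g$ from each output gives every cause exactly once. To obtain a proof from a solution, choose for each $w$ and each $q\in B(w)$ the first rule of $D(w)$ with head $q$. These choices are acyclic and define a proof of $p$, ending with the unique lower cover of $g$. They are pairs of the order, and by leanness they include every cover. So the graph of this proof is the cause, and the proof is non-redundant by the correspondence theorem. ∎

### A.5 Other labellings

*Proof of Theorem 3.* Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_n$ and clauses $c_1,\dots,c_m$, where $n,m\ge1$. Write $\bar\ell$ for the complement of a literal $\ell$. Both programs contain a fact $\ell:a_\ell$ for each literal $\ell$.

For the first class, add the unlabelled rules

$$p\leftarrow a_{x_i},a_{\bar x_i}\quad(1\le i\le n),\qquad b_j\leftarrow a_\ell\quad(\ell\in c_j),\qquad p\leftarrow b_1,\dots,b_m .$$

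By distributivity, $I(p)$ is the sum of the *short* graphs $x_i*\bar x_i$ and the *long* graphs $k_1*\dots*k_m$ with $k_j\in c_j$. A long graph includes no short one iff its literals are consistent.

For the second class, put $p=s_{n+m}$ and add instead

$$
\begin{array}{rll}
\ell:& s_i\leftarrow s_{i-1} & (\ell\in\{x_i,\bar x_i\}),\\
(j,\ell):& s_{n+j}\leftarrow s_{n+j-1} & (\ell\in c_j),\\
(j,\ell):& p\leftarrow a_{\bar\ell} & (\ell\in c_j),
\end{array}
$$

omitting the body atom $s_0$. Every label occurs twice. Now $I(p)$ is the sum of the short graphs $\bar\ell\cdot(j,\ell)$ and the long graphs

$$\ell_1\cdot\ldots\cdot\ell_n\cdot(1,k_1)\cdot\ldots\cdot(m,k_m),\qquad \ell_i\in\{x_i,\bar x_i\},\quad k_j\in c_j .$$

A long graph includes no short one iff the assignment $\ell_1,\dots,\ell_n$ makes every $k_j$ true.

In both cases, $\varphi$ is satisfiable iff some long graph includes no short graph, that is, iff some cause of $p$ is not short. There are at most $n+3m$ short graphs.

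Suppose an output-polynomial algorithm exists. Run it for the polynomial time that its bound allows for this many causes. Then $\varphi$ is unsatisfiable iff the algorithm halts within that time and outputs only short graphs. This decides 3-SAT in polynomial time. ∎
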